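# Deriving Surprise Minimization: An Axiomatic Classification of Revision Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative surprise, introduced by Haret, measures the Hamming distance from a prior belief to an outcome after discounting the distance that the new information makes unavoidable. We show that this measure, and the ways of aggregating it, follow from postulates that mention no numbers. We consider propositional operators defined on consistent formulas over all finite sets of atoms. Besides the basic postulates, we require inertia, symmetry, language splitting, reasoning by exclusive cases, a Pareto condition and a guarded form of the supplementary AGM postulates. Every such operator refines exactly one member of an explicit list: a two-parameter family minimizing an exponential mean of surprise, a one-parameter family minimizing a shifted maximum of surprise, and Forbus's update operator. When cases may overlap, we determine the operators exactly, ties included. Characterizations of the Dalal, Forbus, distance min-max and surprise min-max operators follow.

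## 1 Introduction

The AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985; Katsuno and Mendelzon 1991) leave an agent great freedom in revising its beliefs. Concrete operators use up this freedom by making two decisions: how to compare one state of affairs with another, and how to combine the comparisons made from the several states the agent considers possible. Dalal (1988) counts differing atoms and takes a minimum. Revesz (1993) and Haret and Woltran (2019) also consider the maximum.

Haret (2021) adds a third decision, namely what a distance should be measured against. An outcome far from my expectations need not surprise me if I have been told that all the remaining outcomes are far from them. His *surprise min-max operator* therefore subtracts the unavoidable part of each distance before taking the maximum. It violates several AGM postulates, but shares with the older operators an indifference to the names and polarities of atoms.

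This suggests a question that characterizations of single operators do not answer. If we keep only principles that these operators have in common, which other operators are possible? In particular, is relative surprise one of countless devices for making revision sensitive to context, or do the principles lead to it? We answer the question for a set of principles that refer to no distance, to no attitude towards risk, and to no form of continuity.

**Contributions.** Our *core postulates*, stated in Section 3, concern operators defined over all finite sets of atoms. Theorem 1 shows that an operator satisfying them is, up to the breaking of ties, exactly one of the following:

- an operator minimizing an exponential mean of relative surprise, with two parameters;
- an operator minimizing a shifted maximum of relative surprise, with one parameter;
- the update operator of Forbus (1989), which minimizes the minimum of relative surprise.

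If the supplementary AGM postulates hold in full, then up to ties only the Dalal operator, the distance min-max operator and one line of operators between them remain (Corollary 1). Half of this line consists of Bayesian estimators of a ground truth.

Theorem 2 strengthens one postulate to overlapping cases and lists the resulting operators exactly. In this class, the Dalal operator is the only one satisfying Vacuity. The Dalal and distance min-max operators are the only ones satisfying the supplementary postulates. The Forbus and surprise min-max operators are the only ones that ignore prior opinions about atoms settled by the new information (Corollary 2).

**Related work.** The closest work is Haret (2021), from which we take relative surprise and the Neutrality and Flipping postulates. That paper treats three operators separately, each through a postulate designed to reproduce its computation. Two of those characterizations fail as stated in the arXiv version (see Example 3), and we rely on none of them.

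Our other postulates also have precedents. Splitting is a version of Parikh's (1999) relevance principle, studied for the Dalal operator by Peppas et al. (2015). The postulates on cases adapt conditions from model-fitting (Revesz 1993) and merging (Konieczny and Pino Pérez 2002). The Context postulate adapts Milnor's (1954) special row adjunction; see also Stoye (2011). Hamming distances were used to realize prescribed distance vectors by Liberatore (2021), for merging.

In decision theory, Milnor and Arrow and Hurwicz (1972) characterize criteria for choice under ignorance, and our arguments with repeated columns follow that tradition. Criteria between minimax and minimax regret are known as adjustable regret (Lan 2021). Exponential means go back to Kolmogorov (1930) and Nagumo (1930). Mu et al. (2024) show that their mixtures, with the limiting cases included, are the only monotone statistics additive over independent variables. Sandomirskiy et al. (2026) use product menus to characterize logit rules. These works start from given outcomes or utilities. Here the numbers must be extracted from a logical operator, and the extraction must allow rankings to change with the new information.

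**Outline.** Section 2 fixes notation, and Section 3 presents the operators and postulates. Section 4 shows that the postulates make revision a function of a table of Hamming distances. Sections 5 and 6 prove the two classification theorems, and Section 7 concludes.

## 2 Preliminaries

**Propositional logic.** We have a countably infinite stock of atoms. Over a finite set $A$ of atoms, an interpretation is a subset of $A$, written as a word, and $[\varphi]$ is the set of models of $\varphi$. A formula is *complete* if it has one model. Subscripts list models, so $[\varphi_v]=\{v\}$ and $[\mu_{w,w'}]=\{w,w'\}$. The Hamming distance is $d(v,w)=|v\triangle w|$. A *renaming* is a bijection between finite sets of atoms. The *flip* $f_z$ replaces each atom in the set $z$ by its negation.

**Belief revision.** An *operator* $\circ$ assigns, for every finite $A$, a formula $\varphi\circ\mu$ over $A$ to all consistent formulas $\varphi,\mu$ over $A$. The postulates of Katsuno and Mendelzon (1991) read as follows.

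- $(\mathrm R_1)$ $\varphi\circ\mu\models\mu$.
- $(\mathrm R_2)$ If $\varphi\wedge\mu$ is consistent, then $\varphi\circ\mu\equiv\varphi\wedge\mu$.
- $(\mathrm R_3)$ $\varphi\circ\mu$ is consistent.
- $(\mathrm R_4)$ Equivalent inputs give equivalent results.
- $(\mathrm R_5)$ $(\varphi\circ\mu)\wedge\nu\models\varphi\circ(\mu\wedge\nu)$.
- $(\mathrm R_6)$ If $(\varphi\circ\mu)\wedge\nu$ is consistent, then $\varphi\circ(\mu\wedge\nu)\models(\varphi\circ\mu)\wedge\nu$.

Postulate $\mathrm R_2$ is *Vacuity*, and $\mathrm R_5$–$\mathrm R_6$ are the *supplementary* postulates. We say that $\circ$ *refines* $\circ'$ if $\varphi\circ\mu\models\varphi\circ'\mu$ for all inputs. A refinement can only break ties left by $\circ'$.

**Distance and surprise.** Given $\mu$, the *level* of $v\in[\varphi]$ and the *relative surprise* of $w\in[\mu]$ are
$$m(v)=\min_{w'\in[\mu]}d(v,w'),\qquad s(v,w)=d(v,w)-m(v).$$
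Four known operators select the models $w$ of $\mu$ that minimize the following quantities, where $v$ ranges over $[\varphi]$.

| | best case | worst case |
|---|---|---|
| distance | Dalal: $\min_v d(v,w)$ | distance min-max: $\max_v d(v,w)$ |
| surprise | Forbus: $\min_v s(v,w)$ | surprise min-max: $\max_v s(v,w)$ |

Thus the Forbus operator selects $w$ when $s(v,w)=0$ for some $v$, and the Dalal operator does so when this holds for some $v$ of least level. We define the *remote operator* in the same way, using the $v$ of greatest level.

**Example 1.** Let $[\varphi]=\{a,bc\}$ and $[\mu]=\{a,b\}$. The pairs $(s(v,w),m(v))$ are $(0,0),(2,1)$ for $w=a$, and $(2,0),(0,1)$ for $w=b$. The Dalal operator selects $a$. The remote and distance min-max operators select $b$. The Forbus and surprise min-max operators select both.

**Ordered groups.** A *group preorder* is a translation-invariant total preorder on an abelian group. A *unit* is a strictly positive element $g$ such that every element lies between two integer multiples of $g$. We use Hölder's (1901) theorem in the following standard form.

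> **(H)** If $g$ is a unit, there is a unique weakly order-preserving homomorphism $\ell$ into $\mathbb R$ with $\ell(g)=1$. Every weakly order-preserving homomorphism into $\mathbb R$ is a nonnegative multiple of $\ell$.

## 3 Surprise Operators and Their Postulates

For $\eta\in\mathbb R$, let $\pi_\eta$ be the probability distribution on $[\varphi]$ proportional to $e^{\eta m(v)}$. For $\eta=+\infty$ and $\eta=-\infty$, let it be uniform on the models of greatest and least level, respectively. For $\theta\in\mathbb R$, the operator $\circ^{\theta,\eta}$ minimizes
$$F_{\theta,\eta}(w)=\frac1\theta\log\sum_{v\in[\varphi]}\pi_\eta(v)\,e^{\theta s(v,w)},$$
read as the expectation of $s(v,w)$ when $\theta=0$. Equivalently,
$$u_\theta(F_{\theta,\eta}(w))=\sum_v\pi_\eta(v)\,u_\theta(s(v,w)),$$
where $u_\theta(c)=(e^{\theta c}-1)/(e^\theta-1)$ and $u_0(c)=c$. Each $u_\theta$ is strictly increasing.

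For $t\in\mathbb R$, the operator $\circ^t$ minimizes
$$G_t(w)=\max_v\big(s(v,w)+t\,m(v)\big)-\max_v t\,m(v).$$
For $t=+\infty$ and $t=-\infty$, we let $G_t(w)$ be the maximum of $s(v,w)$ over the $v$ of greatest and least level, respectively. The surprise min-max operator is $\circ^0$, and the distance min-max operator is $\circ^1$. Our list is
$$\mathcal F=\{\circ^{\theta,\eta}:\theta\in\mathbb R,\ \eta\in[-\infty,\infty]\}\ \cup\ \{\circ^t:t\in[-\infty,\infty]\}\ \cup\ \{\text{Forbus}\}.$$

We also need a slight extension of the second family. A group preorder $\sqsubseteq$ on $\mathbb Z^2$ is *admissible* if $(0,0)\sqsubset(1,0)$. The operator $\circ^\sqsubseteq$ selects the $w$ for which the $\sqsubseteq$-greatest of the pairs $(s(v,w),m(v))$ is $\sqsubseteq$-least.

Every $\circ^t$ has this form, and every $\circ^\sqsubseteq$ refines some $\circ^t$. Indeed, if $(1,0)$ is a unit, then (H) gives an order-preserving map $(s,m)\mapsto s+tm$. Otherwise $(0,1)$ lies above, or below, all multiples of $(1,0)$. The preorder is then lexicographic, and the operator is $\circ^{+\infty}$ or $\circ^{-\infty}$.

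**Example 2.** Let $[\varphi]=\{a_1,\dots,a_n\}$ and $[\mu]=[\varphi]\cup\{\emptyset\}$, with $n\geq2$. All levels are $0$. The surprises of $\emptyset$ all equal $1$, while those of $a_i$ are one $0$ and $n-1$ copies of $2$. The Forbus operator returns $[\varphi]$. Every $\circ^\sqsubseteq$ returns $\{\emptyset\}$. So does any given $\circ^{\theta,\eta}$ for large $n$, since $F_{\theta,\eta}(a_i)\to2$.

We turn to the postulates. *Inertia*, *Neutrality* and *Flipping* are:

- $(\mathrm R_{\mathtt I})$ If $\varphi$ is complete, then $\varphi\circ\top\equiv\varphi$.
- $(\mathrm R_{\mathtt N})$ $r(\varphi\circ\mu)\equiv r(\varphi)\circ r(\mu)$ for every renaming $r$.
- $(\mathrm R_{\mathtt F})$ $f_z(\varphi\circ\mu)\equiv f_z(\varphi)\circ f_z(\mu)$ for every flip $f_z$.

Unlike Haret, we impose the last two on incomplete priors as well. *Splitting* says that unrelated subjects can be revised separately.

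- $(\mathrm R_{\mathtt S})$ If $\varphi_i,\mu_i$ are over $A_i$ and $A_1\cap A_2=\emptyset$, then, over $A_1\cup A_2$,
$$(\varphi_1\wedge\varphi_2)\circ(\mu_1\wedge\mu_2)\equiv(\varphi_1\circ\mu_1)\wedge(\varphi_2\circ\mu_2).$$

The two *Cases* postulates apply when $\varphi_1\wedge\varphi_2$ is inconsistent. They say that agreement between two cases survives ignorance of which case holds.

- $(\mathrm R_{\mathtt{C1}})$ $(\varphi_1\circ\mu)\wedge(\varphi_2\circ\mu)\models(\varphi_1\vee\varphi_2)\circ\mu$.
- $(\mathrm R_{\mathtt{C2}})$ If $\varphi_1\circ\mu\equiv\varphi_2\circ\mu$, then $(\varphi_1\vee\varphi_2)\circ\mu\equiv\varphi_1\circ\mu$.

*Pareto* admits an outcome that every model of the prior finds at least as good as an admitted one.

- $(\mathrm R_{\mathtt P})$ If $w\in[\mu]$, $w'\in[\varphi\circ\mu]$, and $w\in[\varphi_v\circ\mu_{w,w'}]$ for all $v\in[\varphi]$, then $w\in[\varphi\circ\mu]$.

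Finally, *Context* imposes $\mathrm R_5$–$\mathrm R_6$ only when every model of the prior keeps one of its best outcomes.

- $(\mathrm R_{\mathtt X})$ If $\nu$ is consistent with $\varphi\circ\mu$, and with each $\varphi_v\circ\mu$ for $v\in[\varphi]$, then $\varphi\circ(\mu\wedge\nu)\equiv(\varphi\circ\mu)\wedge\nu$.

These eight postulates, together with $\mathrm R_1$, $\mathrm R_3$ and $\mathrm R_4$, are the *core postulates*. In Section 6 we add *Overlap*.

- $(\mathrm R_{\mathtt O})$ Postulate $\mathrm R_{\mathtt{C2}}$ also holds when $\varphi_1\wedge\varphi_2$ is consistent.

**Proposition 1.** *The operators $\circ^{\theta,\eta}$ satisfy the core postulates. The operators $\circ^\sqsubseteq$ and the Forbus, Dalal and remote operators satisfy the core postulates and $\mathrm R_{\mathtt O}$.*

*Proof.* All these operators depend only on distances, and select the nearest models when $\varphi$ is complete. This gives $\mathrm R_1$, $\mathrm R_3$, $\mathrm R_4$, $\mathrm R_{\mathtt I}$, $\mathrm R_{\mathtt N}$ and $\mathrm R_{\mathtt F}$. Monotonicity in the surprises gives $\mathrm R_{\mathtt P}$. Under the premise of $\mathrm R_{\mathtt X}$ no level changes, so no surprise changes, and the conclusion follows.

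Over disjoint sets of atoms, levels and surprises add. Hence $F_{\theta,\eta}$ and the $\sqsubseteq$-greatest pair add as well. Also, a sum of surprises vanishes exactly when both do, and a sum of levels is least (or greatest) exactly when both are. This gives $\mathrm R_{\mathtt S}$.

For exclusive cases, $u_\theta(F_{\theta,\eta}(w))$ is a convex combination of its values in the two cases, with coefficients independent of $w$. For arbitrary cases, the $\sqsubseteq$-greatest pair is the greater of its two values. In either situation a common minimizer remains a minimizer, and it beats every outcome that loses in both cases. For the remaining three operators, the result for $\varphi_1\vee\varphi_2$ is one of the two separate results or their disjunction. The claims about Cases and Overlap follow. ∎

## 4 Reducing Revision to Tables of Distances

From now on, $\circ$ satisfies the core postulates. By Splitting, adding atoms that are false in all models of both inputs does not affect the result. We may therefore write $C(K,M)$ for the models of the result when the prior has models $K$ and the new information has models $M$, without specifying $A$. Members of $C(K,M)$ are *chosen*.

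**Lemma 1.** *$C(\{v\},M)$ consists of the members of $M$ nearest to $v$.*

*Proof.* By Flipping, assume $v=\emptyset$. For a complete prior, Context amounts to $\mathrm R_5$–$\mathrm R_6$, so it suffices to treat $M=\{w,w'\}$. If $|w|=|w'|$, a renaming exchanges the two, and both are chosen.

If $|w|<|w'|$, take $w''\supset w$ of size $|w'|$. By Splitting and Inertia, only $w$ is chosen from $\{w\cup z:z\subseteq w''\setminus w\}$. So $w''$ is not chosen from $\{w,w''\}$, nor from $\{w,w',w''\}$. Neither is $w'$, which ties with $w''$. Hence only $w$ is chosen from $\{w,w'\}$. ∎

Pareto can now be read in terms of distances, and Context applies to restrictions that preserve all levels and keep a chosen outcome. Together they give the following.

> **(D)** Let $N\subseteq M$. Suppose that for each $w'\in M$ some $w\in N$ has $d(v,w)\le d(v,w')$ for all $v\in K$. Then $C(K,N)=C(K,M)\cap N$.

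It is useful to allow repetitions in the prior. For a finite nonempty list $\mathbf v=(v_j)_{j\in J}$, put
$$C(\mathbf v,M)=C(\{v_j\cup\{\tau_j\}:j\in J\},M),$$
where the $\tau_j$ are distinct fresh atoms. By Neutrality, their names do not matter. Pareto, Context and (D) hold for lists, and the Cases postulates hold for concatenations of lists.

**Lemma 2.**

*(i) If the $v_j$ are distinct, then $C(\mathbf v,M)=C(\{v_j:j\in J\},M)$.*

*(ii) If the sets $z_j$ have equal size and contain no atom occurring in $\mathbf v$ or $M$, then $C((v_j\cup z_j)_j,M)=C(\mathbf v,M)$.*

*Proof.* (i) Take $J=\mathbb Z/n\mathbb Z$. The sets $K_i=\{v_j\cup\{\tau_{j+i}\}:j\in J\}$ are pairwise disjoint, and each yields $C(\mathbf v,M)$. By $\mathrm R_{\mathtt{C2}}$, so does their union. The union pairs every $v_j$ with every tag, so by Splitting it yields $C(\{v_j:j\in J\},M)$.

(ii) Let $r$ range over the permutations of $Z=\bigcup_jz_j$. By Neutrality the lists $(v_j\cup r(z_j))_j$ all yield the same result, and by $\mathrm R_{\mathtt{C2}}$ so does their concatenation. For each $j$, the concatenation extends $v_j$ equally often by every subset of $Z$ of the given size. Up to order, we get the same concatenation by starting with one fixed such subset in place of all the $z_j$. For that starting list, the claim is an instance of Splitting. ∎

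A *table* is a finite nonempty set $T\subseteq\mathbb Z^J$ of *rows*, where $J$ is a finite nonempty set of *columns*. The table of $(\mathbf v,M)$ has a row $(d(v_j,w))_j$ for each $w\in M$. The next lemma shows that nothing else about the two formulas matters.

**Lemma 3.** *Suppose the tables of $(\mathbf v,M)$ and $(\mathbf v',M')$ agree up to adding one constant to all entries. If $w\in M$ and $w'\in M'$ have corresponding rows, then $w$ is chosen iff $w'$ is.*

*Proof.* By Lemma 2(ii), we may assume the constant is zero. Flip each problem so that $\emptyset\in M$ and $\emptyset\in M'$ have the same row. Then $|v_j|=|v'_j|$ for all $j$. Rename so that the two problems use disjoint atoms.

Let $N=\max_j|v_j|$, take fresh sets $z_j$ of size $N-|v_j|$, and put $v''_j=v_j\cup v'_j\cup z_j$. Lemma 2(ii) gives
$$C(\mathbf v'',M)=C(\mathbf v,M),\qquad C(\mathbf v'',M')=C(\mathbf v',M').$$
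Relative to $\mathbf v''$, all the original distances have increased by $N$, so $M$ and $M'$ still have the same rows. By (D), both results are restrictions of $C(\mathbf v'',M\cup M')$. There, Pareto treats outcomes with equal rows alike. ∎

Let $S$ be the set of nonzero Laurent polynomials in $x,y$ with nonnegative integer coefficients. We view $P\in S$ as a multiset of *terms* $x^sy^m$, or equivalently of pairs $(s,m)$, and call $m$ the level of the term. The *support* of $P$ is the underlying set of pairs, and its *weight* is $\overline P=P(1,y)$.

In a table $T$, column $j$ has *level* $m_j=\min_{p\in T}p_j$. A row $p$ has *surprises* $p_j-m_j$ and *profile*
$$P_p=\sum_jx^{p_j-m_j}y^{m_j}.$$
All rows of a table have profiles of equal weight. Put $p\oplus p'=(p_j+p'_k)_{(j,k)}$ and $T\oplus T'=\{p\oplus p':p\in T,\ p'\in T'\}$. Then $P_{p\oplus p'}=P_pP_{p'}$.

**Lemma 4.** *There is a rule choosing a nonempty subset $C(T)$ of every table, which agrees with $\circ$ on the tables of revision problems and has the following properties.*

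- **(T0)** *From the one-column table $\{0,1\}$, only $0$ is chosen.*
- **(T1)** *$C$ commutes with permutations of the columns.*
- **(T2)** *$p\oplus p'$ is chosen from $T\oplus T'$ iff $p\in C(T)$ and $p'\in C(T')$.*
- **(T3)** *If $T'\subseteq T$ has the same level in each column and meets $C(T)$, then $C(T')=C(T)\cap T'$.*
- **(T4)** *If $p\in C(T)$, $q\in T$ and $q\le p$ coordinatewise, then $q\in C(T)$.*
- **(T5)** *Split the columns into nonempty parts $J_1,J_2$, and let $C_i=\{p\in T:p|_{J_i}\in C(T|_{J_i})\}$. Then $C_1\cap C_2\subseteq C(T)$, with equality if $C_1=C_2$.*
- **(T6)** *Rows of $T$ with equal profiles are both chosen or both rejected.*

*Proof.* Call two integer vectors *aligned* if the entries of their difference all have the same parity. This is an equivalence relation. Call a table aligned if all its rows are aligned with each other. Tables of revision problems are aligned, because $d(v,w)\equiv|v|+|w|\pmod 2$.

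*Aligned tables.* Let $T$ be aligned and fix $r\in T$. For each $p\in T$, pick an integer $k_p$ such that all the numbers $n_{pj}=(k_p-p_j+r_j)/2$ are nonnegative integers. For large $L$, take pairwise disjoint sets $v_j$ of size $L+r_j$, and sets $w_p$ of size $L+k_p$ with $|w_p\cap v_j|=n_{pj}$. Then $d(v_j,w_p)=2L+p_j$.

So $T$ is the table of a revision problem up to a constant, and Lemma 3 defines $C(T)$ unambiguously. For aligned tables, (T0)–(T5) restate Lemma 1, the irrelevance of the order of a list, Splitting, Context, Pareto and Cases.

For (T6), let $P_p=P_q$. Some level-preserving permutation $\sigma$ of the columns sends $p$ to $q$. The table $T^*=\bigcup_k\sigma^kT$ has the same levels as $T$. It is aligned, since $\sigma$ preserves alignment and $\sigma p$ is aligned with $p$. The set $C(T^*)$ is $\sigma$-invariant, so it meets $T$ and contains both or neither of $p,q$. Now apply (T3).

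Properties (T2) and (T6), applied to $p\oplus q'$ and $q\oplus p'$, give an exchange principle.

> **(E)** Suppose $p\in C(T)$, $q\in T$, $q'\in C(T')$, $p'\in T'$ and $P_pP_{q'}=P_qP_{p'}$. Then $q\in C(T)$ and $p'\in C(T')$.

In particular, suppose the profiles of $T'$ are exactly those of $T$ multiplied by a fixed $U\in S$. Applying (E) to a chosen row of each table and to their counterparts shows that corresponding rows are treated alike.

*Arbitrary tables.* For $p\in T$ and $\varepsilon\in\{0,1\}$, define a row $p^\varepsilon$ on $J\times\{0,1\}$. Its entry at $(j,i)$ is the least integer that is at least $p_j$ and congruent to $i+\varepsilon$ modulo $2$. These rows form an aligned table $T^\sharp$. Column $(j,i)$ has level $m_j$, and $p^\varepsilon$ has profile $(1+x)P_p$.

Declare $p$ chosen iff $p^0$, equivalently $p^1$, is chosen from $T^\sharp$. By the consequence of (E), this extends the earlier definition. The same consequence gives (T2), since the profiles of $T^\sharp\oplus T'^\sharp$ are those of $(T\oplus T')^\sharp$ multiplied by $1+x$. The construction preserves inclusions of tables, inequalities between rows and equalities of profiles, and commutes with permuting and restricting columns. The remaining properties therefore carry over. ∎

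Since (T2) and (T6) hold for all tables, so does (E).

## 5 Characterizing the Operators up to Ties

We next turn choices into comparisons between polynomials. A relation $\preceq$ on $S$ is *compatible* if:

- **(O1)** it relates only polynomials of equal weight, and is a total preorder on each weight class;
- **(O2)** $P\preceq Q$ iff $PR\preceq QR$;
- **(O3)** $P\preceq Q$ implies $P+R\preceq Q+R$;
- **(O4)** $1\prec x$.

Here $\prec$ is the strict part, and $\sim$ will denote equivalence. Compatible inequalities can be added and multiplied. Raising the $x$-exponent of a term moves a polynomial weakly upwards.

The obstacle to finding such a relation is that every table contains a best row for each column. If these rows always win, the operator reveals nothing about other rows. A single exception is enough to remove the obstacle.

**Lemma 5.** *Suppose $\circ$ does not refine the Forbus operator. Write $P\preceq Q$ if, for some $U\in S$, some table has a chosen row with profile $PU$ and a row with profile $QU$. Then $\preceq$ is compatible, and the chosen rows of any table are exactly those with $\preceq$-least profile.*

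*Proof.* Some table has a chosen row whose surprises are all positive. Taking its $\oplus$-square gives a table $T_0$ with a chosen row $r$ whose surprises are all at least $2$. Put $U_n=(x^{-1}P_r)^n$.

Let $P=\sum_jx^{a_j}y^{m_j}$ and $Q=\sum_jx^{b_j}y^{m_j}$ have equal weight, and let $n\ge1$ bound all $|a_j|$ and $|b_j|$. Write $m$ for the row $(m_j)_j$. By (T2), $r^{\oplus n}\oplus m$ is chosen from $T_0^{\oplus n}\oplus\{m\}$. Add the two rows
$$r^{\oplus n}\oplus(m_j+a_j-n)_j,\qquad r^{\oplus n}\oplus(m_j+b_j-n)_j.$$
They lie below that chosen row by between $0$ and $2n$ in each column. So the levels are unchanged, and the new rows have profiles $PU_n$ and $QU_n$. At least one of them is chosen. Otherwise (T3) would keep $r^{\oplus n}\oplus m$ chosen, contradicting (T4).

This proves totality and reflexivity. With (E), it also proves:

> **(∗)** If $P\preceq Q$, then $U_n$ witnesses this for every sufficiently large $n$.

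By (T2), inequalities can be multiplied, and by definition common factors can be cancelled. This gives (O2). It also gives transitivity, since $P\preceq Q\preceq R$ implies $PQ\preceq QR$.

For (O3), use (∗) to witness $P\preceq Q$ and $R\preceq R$ with the same $U_n$, in tables $T$ and $T'$. Form the table of all concatenations of a row of $T$ with a row of $T'$. By (T5), it has a chosen row with profile $(P+R)U_n$. It also has a row with profile $(Q+R)U_n$.

If $x\preceq1$, then (E) makes $1$ chosen from $\{0,1\}$, contrary to (T0). This gives (O4). Finally, chosen rows have least profile by definition, and rows with least profile are chosen by (E). ∎

A *score* is a function $\Phi:S\to\mathbb R$ such that:

- **(S1)** $\Phi(PQ)=\Phi(P)+\Phi(Q)$;
- **(S2)** $\Phi(x^cW)=c$ whenever $x$ does not occur in $W$;
- **(S3)** if $\overline P=\overline Q$ and $\Phi(P)\le\Phi(Q)$, then $\Phi(P+R)\le\Phi(Q+R)$.

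**Lemma 6.** *For every compatible $\preceq$ there is a unique function $\Phi$ satisfying (S1) and (S2) such that $P\preceq Q$ implies $\Phi(P)\le\Phi(Q)$. This function is a score.*

*Proof.* The fractions $Q/P$ with $\overline P=\overline Q$ form a multiplicative group. Declaring $Q/P\ge1$ iff $P\preceq Q$ gives a well-defined group preorder, by (O1) and (O2). The element $x$ is a unit, since $x^{-c}\overline P\preceq P\preceq x^c\overline P$ for large $c$. So (H) gives existence and uniqueness, with $\Phi(P)=\ell(P/\overline P)$.

In (S3), the case $P\preceq Q$ follows from (O3). Otherwise $Q\preceq P$, and so $\Phi(P)=\Phi(Q)$. Then $(P+R)Q\preceq(Q+R)P$, and applying $\Phi$ gives the claim. ∎

Every score has a further property.

> **(S4)** If $\overline{P_i}=\overline{Q_i}$ for all $i$, then $\Phi(\sum_i P_i)-\Phi(\sum_i Q_i)$ lies between the least and the greatest of the numbers $\Phi(P_i)-\Phi(Q_i)$.

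To see this, let $i=1$ give the greatest number. Then $\Phi(P_iQ_1)\le\Phi(Q_iP_1)$ for all $i$, and (S3) lets us add these comparisons. The lower bound is symmetric. Taking $Q_i=\overline{P_i}$ shows that the score of a sum lies between the scores of its summands.

In particular, $h=\Phi(1+x)$ lies in $[0,1]$. The *mirror* $\Phi^*(P)=-\Phi(P(x^{-1},y))$ is also a score, and $\Phi^*(1+x)=1-h$. The value of $h$ will determine the family to which an operator belongs. We regard $F_{\theta,\eta}$ and $G_t$ as functions on $S$, by applying their definitions to multisets of pairs $(s,m)$. They satisfy (S1) and (S2).

**Lemma 7.** *If $\Phi$ is a score with $0<h<1$, then $\Phi=F_{\theta,\eta}$ for some $\theta\in\mathbb R$ and $\eta\in[-\infty,\infty]$.*

*Proof.* *Step 1: rare terms have little effect.* Put $\kappa=(1-h)/2$. For $\overline P=\overline Q$ and $\delta=\Phi(Q)-\Phi(P)\ge0$, we claim that
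$$\Phi(P+Q)\le\Phi(Q)-\kappa\min(\delta,2).\tag{1}$$
For $\delta=0$, use (S4). For $\delta\ge1$, (S3) gives $\Phi(P+Q)\le\Phi(x^{-1}Q+Q)=\Phi(Q)-2\kappa$.

For $0<\delta<1$, use induction on the number of doublings that take $\delta$ to at least $1$. The hypothesis for $P^2,Q^2$ bounds $\Phi(P^2+Q^2)$ by $2\Phi(Q)-2\kappa\delta$. The same bound holds for $\Phi(2PQ)=2\Phi(Q)-\delta$. By (S4), it holds for the sum $(P+Q)^2$, which proves (1).

For an integer $c>0$, let $\delta_i=\Phi(2^i-1+x^c)\ge0$. Applying (1) with $P=2^i$ gives $\delta_{i+1}\le\delta_i-\kappa\min(\delta_i,2)$, so $\delta_i\to0$. The mirror handles $c<0$. Thus, for every integer $c$,
$$\Phi(k+x^c)\to0\quad\text{as }k=2^i-1\to\infty.\tag{2}$$

*Step 2: one level.* Let $S_0$ consist of the members of $S$ in which $y$ does not occur. We first show that the converse of (S3) holds in $S_0$. Suppose $P(1)=Q(1)$ and $\Phi(P+R)\le\Phi(Q+R)$. Adding terms to $R$, we may assume $R(1)=nP(1)$ for an integer $n$. Replacing one copy of $P$ at a time gives $\Phi(knP+R)\le\Phi(knQ+R)$. For large $c$ we have $\Phi(nx^{-c}P)\le\Phi(R)\le\Phi(nx^cQ)$. Hence
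$$\Phi(P)+\Phi(k+x^{-c})\le\Phi(Q)+\Phi(k+x^c),$$
and (2) gives $\Phi(P)\le\Phi(Q)$.

Let $I$ be the additive group of integer Laurent polynomials in $x$ that vanish at $1$. For $P,Q\in S_0$ with $P(1)=Q(1)$, declare $Q-P\ge0$ iff $\Phi(P)\le\Phi(Q)$. By (S3) and its converse, this is independent of the representation and defines a group preorder on $I$. Multiplication by $x$ preserves it, and $x-1>0$.

By (2), for each $c$ some $k$ has $\Phi(k+x^c)<1$ and $\Phi(kx+x^c)>0$. Therefore
$$-k(x-1)\le x^c-1\le(k+1)(x-1),$$
so $x-1$ is a unit. Let $\ell$ be given by (H). The map $D\mapsto\ell(xD)$ preserves order, so it equals $\rho\ell$ for some $\rho\ge0$. Since $x$ is invertible, $\rho>0$.

Put $\theta=\log\rho$ and $u=u_\theta$. Then $\ell(x^c-1)=u(c)$. So, for polynomials of equal weight in $S_0$, $\Phi(P)\le\Phi(Q)$ implies $F_{\theta,0}(P)\le F_{\theta,0}(Q)$. Comparing $P^n$ with the polynomials $x^kP(1)^n$ gives $n|\Phi(P)-F_{\theta,0}(P)|\le1$ for all $n$. Thus $\Phi=F_{\theta,0}$ on $S_0$.

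*Step 3: several levels.* If $P_1,\dots,P_n$ have the same weight $W$, then
$$n\,u\Big(\Phi\Big(\sum_iP_i\Big)\Big)=\sum_iu(\Phi(P_i)).\tag{3}$$
In $S_0$ this follows from Step 2, which also shows that $\Phi(S_0)$ is dense in $\mathbb R$. In general, choose $V_i\in S_0$ with a common value $V_i(1)=N$ and with $|\Phi(V_i)-\Phi(P_i)|<\varepsilon$. Applying (S4) to $NP_i$ and $WV_i$ gives $|\Phi(\sum P_i)-\Phi(\sum V_i)|<\varepsilon$. Let $\varepsilon\to0$ to obtain (3).

Let $I_W$ be the additive group generated by the polynomials $(x^c-1)y^k$, where $k$ is a level of $W$. For $D\in I_W$ and large $n$, put
$$\ell_W(D)=n\,u(\Phi(nW+D)).$$
A polynomial of weight $nW$ is a sum of $n$ polynomials of weight $W$. So (3) and $u(0)=0$ show that $\ell_W$ is independent of $n$ and additive. Also $\ell_W((x-1)W)=1$.

Suppose $W'$ is a sum of some of the terms of $W$. By (S3), $\ell_{W'}(D)\ge0$ implies $\ell_W(D)\ge0$. Applying (H) to $I_{W'}$, preordered by $\ell_{W'}$, shows that $\ell_W$ restricts to a nonnegative multiple of $\ell_{W'}$.

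Taking $W'=y^k$ gives $\ell_W((x^c-1)y^k)=\pi^W_k u(c)$ for some $\pi^W_k\ge0$. Hence, for $P=\sum_jx^{a_j}y^{m_j}$ of weight $W$,
$$u(\Phi(P))=\sum_j\pi^W_{m_j}u(a_j),\qquad\sum_j\pi^W_{m_j}=1.$$
Let $(\alpha,\beta)=(\pi_0^{1+y},\pi_1^{1+y})$, and define $\eta\in[-\infty,\infty]$ by $e^\eta=\beta/\alpha$. Multiplication by $y^k$ does not change scores. So taking $W'=y^k(1+y)$ shows that $(\pi^W_k,\pi^W_{k+1})$ is a nonnegative multiple of $(\alpha,\beta)$ whenever both levels occur in $W$.

If the levels of $W$ form an interval, this forces $\pi^W=\pi_\eta$, including when $\alpha$ or $\beta$ is zero. Then $\Phi(P)=F_{\theta,\eta}(P)$. For arbitrary $P$, multiply by $1+y+\dots+y^N$, with $N$ large enough to fill the gaps, and use (S1) for both functions. ∎

For the extreme values of $h$ we need a small observation. Sums of sets or multisets are formed by adding their elements in all pairs.

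**Lemma 8.** *Suppose a nonempty set of elements is selected from every finite nonempty multiset in an abelian group. Suppose that, for $a\in B$ and $b\in B'$, the sum $a+b$ is selected from $B+B'$ iff $a$ and $b$ are selected from $B$ and $B'$. Then the selected elements are always the greatest ones under a fixed group preorder. The same holds with sets in place of multisets.*

*Proof.* Call $a-a'$ nonnegative whenever $a$ is selected from some $B$ containing $a'$. Nonnegative elements are closed under addition. Considering $\{0,g\}$ shows that $g$ or $-g$ is nonnegative. So we have a group preorder, and selected elements are greatest.

Conversely, let $a'$ be greatest in $B$ and let $a$ be selected. Then $a'-a=b-b'$, where $b$ is selected from some $B'$ containing $b'$. Hence $a'+b'=a+b$ is selected from $B+B'$, and $a'$ is selected from $B$. ∎

**Lemma 9.** *Let $\preceq$ be compatible, with $1+x\sim2x$. There is an admissible $\sqsubseteq$ such that, for $P,Q$ of equal weight, $P\preceq Q$ iff $\max P\sqsubseteq\max Q$. The maxima range over terms.*

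*Proof.* Consider a polynomial in $x$ whose exponents form an interval. Using $x^i+x^{i+1}\sim2x^{i+1}$, we can raise its lowest terms one at a time until all terms have the top exponent. For $V=1+x+\dots+x^L$, this gives $(1+x^L)V\sim2x^LV$. Hence $1+x^L\sim2x^L$.

If $P\preceq Q$ and $L$ is large, then $2Q\sim x^{-L}Q+Q\preceq P+Q\preceq2Q$. Thus
$$P\preceq Q\quad\text{implies}\quad P+Q\sim2Q.\tag{4}$$

For a term $a$ of $P$ and $L\geq 1$, put $P[a,L]=a+x^{-L}(P-a)$. Call $a$ a *peak* of $P$ if $P[a,1]\sim P$. If $P$ has $n$ terms, then
$$\sum_aP[a,1]=P+(n-1)x^{-1}P\sim nP.$$
By (4), the sum is also equivalent to $n$ times its greatest summand. So $P$ has a peak.

If $a$ is a peak, then (4) gives
$$P[a,L]+x^{-1}P=(1+x^{-1})a+(x^{-L}+x^{-1})(P-a)\sim2P[a,1]\sim 2P.$$
Since $x^{-1}P\prec P$, another use of (4) shows that $P[a,L]\sim P$ for every $L$.

For terms $a$ of $P$ and $b$ of $Q$, comparison term by term gives
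$$(PQ)[ab,2]\preceq P[a,1]\,Q[b,1]\preceq(PQ)[ab,1]\preceq PQ.$$
So $ab$ is a peak of $PQ$ iff $P[a,1]Q[b,1]\sim PQ$. By (O2), this holds iff both $a$ and $b$ are peaks. Lemma 8 now gives a group preorder $\sqsubseteq$ on $\mathbb Z^2$ under which the peaks are the greatest terms.

Finally, let $P,Q$ have equal weight and peaks $a,b$. If $a\sqsubseteq b$, then $b$ is a peak of $P+Q$. Thus $P+Q\sim(P+Q)[b,L]\preceq2Q$ for large $L$, and (4) gives $P\preceq Q$. Conversely, if $P\preceq Q$, then
$$P+Q\sim2Q\sim Q[b,1]+x^{-1}P=(P+Q)[b,1].$$
So $b$ is a peak of $P+Q$, and $a\sqsubseteq b$. Admissibility follows from $1\prec x$. ∎

We can now assemble the classification.

**Theorem 1.** *Every member of $\mathcal F$ satisfies the core postulates. Every operator that satisfies the core postulates refines exactly one member of $\mathcal F$.*

*Proof.* The first statement is contained in Proposition 1.

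For existence, suppose $\circ$ does not refine the Forbus operator. Lemmas 5 and 6 give a score $\Phi$ that is minimized by the profiles of chosen rows. There are three cases.

- If $0<h<1$, then $\circ$ refines some $\circ^{\theta,\eta}$, by Lemma 7.
- If $h=1$, apply Lemma 9 to the compatible relation that compares polynomials of equal weight by $\Phi$. Then $\circ$ refines some $\circ^\sqsubseteq$, and hence some $\circ^t$.
- If $h=0$, apply Lemma 9 in the same way to $\Phi^*$. Chosen rows $p$ then maximize the greatest of the pairs $(m_j-p_j,m_j)$ under an admissible preorder. A row with only positive surprises cannot do so, since the column giving its greatest pair has surprise zero in another row. So $\circ$ refines the Forbus operator, and this case is impossible.

For uniqueness, suppose $\circ$ refines a member of $\mathcal F$ defined by $\Psi=F_{\theta,\eta}$ or $\Psi=G_t$. By Example 2, $\circ$ does not refine the Forbus operator, so $\preceq$ and $\Phi$ are defined. Chosen rows minimize $\Psi$ in aligned tables. By (S1) and the construction of $T^\sharp$, they do so in all tables. Hence $P\preceq Q$ implies $\Psi(P)\le\Psi(Q)$, and Lemma 6 gives $\Psi=\Phi$.

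It remains to recover the parameters from $\Psi$. We have $G_t(1+x)=1$, whereas $F_{\theta,\eta}(1+x)$ is less than $1$ and strictly increasing in $\theta$. Given $\theta$, the value $F_{\theta,\eta}(1+xy)$ determines $\eta$. Finally, $G_t(1+x^cy)$ equals $\max(0,c+t)-\max(0,t)$ for finite $t$, equals $c$ for $t=+\infty$, and equals $0$ for $t=-\infty$. These functions of $c\in\mathbb Z$ are pairwise distinct. ∎

So $\mathcal F$ consists precisely of the most cautious operators allowed by the core postulates: those that properly refine no other such operator. Restoring the supplementary postulates leaves a single parameter.

**Corollary 1.** *An operator satisfying the core postulates and $\mathrm R_5$–$\mathrm R_6$ refines the Dalal operator, the distance min-max operator, or some $\circ^{\theta,\theta}$. If it also satisfies $\mathrm R_2$, it refines the Dalal operator.*

*Proof.* Property (T3) now holds without the condition on levels. This is immediate for aligned tables, and follows for all tables because $T'\subseteq T$ implies $T'^\sharp\subseteq T^\sharp$. Let $T^*$ be the closure of $T$ under all column permutations. By (T1), $C(T^*)$ meets $T$, so $C(T)=C(T^*)\cap T$.

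Suppose $\circ$ refines the Forbus operator. Then every chosen row $p$ of every table has a zero surprise, because $p^0$ does. In $T^*$, every column has as its level the least entry of $T$. So each chosen row of $T$ contains that entry, and $\circ$ refines the Dalal operator.

Otherwise, consider the aligned table $T=\{(0,2,4),(2,4,0)\}$. Its rows are permutations of each other, so both are chosen. The levels are $(0,2,0)$, and the surprises are $(0,0,4)$ and $(2,2,0)$. Infinite values of $\eta$ or $t$ do not make these rows tie. For finite values, a tie requires
$$(e^{2\theta}-1)(e^{2\theta}-e^{2\eta})=0\ \ (\theta\ne0),\qquad 4=2+2e^{2\eta}\ \ (\theta=0),$$
or, for $\circ^t$, that $\max(2t,4)=\max(2,2+2t)$. Hence $\eta=\theta$ or $t=1$. By Example 2, refinements of these operators violate $\mathrm R_2$. ∎

These operators have a statistical reading. Draw $v$ uniformly from $[\varphi]$, and obtain the true state by flipping each atom independently with probability $e^\theta/(1+e^\theta)$. The probability of $w$ is then proportional to $\sum_ve^{\theta d(v,w)}$. For $\theta<0$, the operator $\circ^{\theta,\theta}$ returns exactly the most probable states given $\mu$. For $\theta=0$ it minimizes the sum of distances, and for $\theta>0$ it penalizes large distances exponentially.

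## 6 Characterizing the Operators with Overlapping Cases

Refinement cannot be replaced by equality in Theorem 1, since the Dalal operator properly refines the Forbus operator. With Overlap, we can account for all ties. In the next two lemmas, $\circ$ satisfies the core postulates and $\mathrm R_{\mathtt O}$. The support of a row is the support of its profile.

**Lemma 10.** *Repeating a column does not affect the choice from a table. Rows of a table with equal supports are both chosen or both rejected.*

*Proof.* Realize an aligned table with two equal columns by a prior $K$, with distinct models $v,v'$ for those columns. By Lemmas 2 and 3, $K\setminus\{v\}$ and $K\setminus\{v'\}$ give the same result. By $\mathrm R_{\mathtt O}$, so does $K$. For an arbitrary table, repeating a column repeats two columns of $T^\sharp$. This proves the first claim.

Let $p,q\in T$ have equal supports. Repeat columns so that they are indexed by the pairs $(j,k)$ with $m_j=m_k$, where column $(j,k)$ copies column $j$. Add a row $z$ with entries $z_{(j,k)}=p_k$. The levels do not change.

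The rows $p$ and $z$ now have equal profiles, so they are treated alike. The set of triples $(q_j,p_k,m_j)$ is invariant under exchanging its first two coordinates. If we repeat columns until each triple occurs equally often, then $q$ and $z$ have equal profiles. By the first claim, they too are treated alike.

Thus $p,q,z$ are all chosen or all rejected. In particular, some original row is chosen, and (T3) lets us return to the table without $z$. ∎

**Lemma 11.** *If $\circ$ refines the Forbus operator, then it is the Forbus, Dalal or remote operator.*

*Proof.* As in Corollary 1, every chosen row of every table has a zero surprise.

For a finite nonempty $B\subseteq\mathbb Z_{\ge0}\times\mathbb Z$, form a table with one column for each $(s,m)\in B$, a lower row with entries $m$, and an upper row with entries $s+m$. Call $B$ *null* if the upper row is chosen. By (T3), (T4) and Lemma 10, if a table contains the row of its levels, then its chosen rows are exactly those with null support. We have three facts.

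- **(N1)** $B+B'$ is null iff both $B$ and $B'$ are. This follows from (T2).
- **(N2)** If $B\cup B'$ is null, then $B$ or $B'$ is. This follows from (T5), applied to the two tables placed side by side.
- **(N3)** Every null set contains a point $(0,k)$.

We first show that $\{0,\dots,L\}\times\{0\}$ is null. Take the table consisting of $(1,1,1)$ and all permutations of $(0,1,2)$. The row $(1,1,1)$ is rejected, so by (T1) all the others are chosen. Append a column of zeros. By (T5), $(0,1,2,0)$ is chosen.

Now take the $\oplus$-product with $\{(0,0),(0,1)\}$. The chosen row $(0,1,2,0)\oplus(0,0)$ has the same support as $(1,1,1,0)\oplus(0,1)$. By Lemma 10 and (T2), $(0,1)$ is chosen in the second factor. So $\{0,1\}\times\{0\}$ is null, and (N1) gives the claim.

For a finite nonempty $Y\subseteq\mathbb Z$, call $k\in Y$ *decisive* for $Y$ if every set with level set $Y$ that contains $(0,k)$ is null. We claim that every null set $B$, with level set $Y$, contains a point $(0,k)$ with $k$ decisive for $Y$.

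For $L\ge1$, the set $B+(\{0,\dots,L\}\times\{0\})$ is null. It is the union of its points with positive first coordinate and the sets
$$B_{k,L}=\{(0,k)\}\cup\big(B+\{(L,0)\}\big),\qquad(0,k)\in B.$$
By (N2) and (N3), some $B_{k,L}$ is null. Fix a $k$ that works for infinitely many $L$.

Let $B'$ have level set $Y$ and contain $(0,k)$. Take such an $L$ exceeding all first coordinates in $B'$. Pair $(0,k)$ with itself, and pair every point of $B'$ with every point of $B+\{(L,0)\}$ on the same level. Using these pairs as columns, we obtain a table consisting of its row of levels and two rows $q\le p$, with supports $B'$ and $B_{k,L}$. Since $p$ is chosen, so is $q$. Thus $B'$ is null, proving the claim.

The set $\{0\}\times Y$ is null, so every $Y$ has a decisive level. Moreover, a set is null exactly when it has a zero at a decisive level. Apply (N1) to
$$\{(0,k)\}\cup(\{1\}\times Y)\quad\text{and}\quad\{(0,k')\}\cup(\{1\}\times Y').$$
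It follows that $k+k'$ is decisive for $Y+Y'$ iff $k$ and $k'$ are decisive for $Y$ and $Y'$. By Lemma 8, the decisive levels are the greatest ones under a fixed group preorder on $\mathbb Z$. There are three such preorders. They select all levels, the least level, or the greatest level.

Finally, take any table and add its row of levels. Some original row has a zero surprise at a decisive level, and is therefore chosen. By (T3), the rows chosen from the original table are exactly those with such a zero. The three preorders give the three stated operators. ∎

**Theorem 2.** *An operator satisfies the core postulates and $\mathrm R_{\mathtt O}$ if and only if it is equivalent to the Forbus operator, the Dalal operator, the remote operator, or $\circ^\sqsubseteq$ for an admissible $\sqsubseteq$.*

*Proof.* One direction is Proposition 1. For the other, Lemma 11 lets us assume that $\circ$ does not refine the Forbus operator. Take $\preceq$ from Lemma 5.

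If $P,Q$ have equal weight and equal support, so do $PU,QU$ for every $U$. Totality and Lemma 10 then give $P\sim Q$. In particular, $(1+x)^3\sim2(1+x)(1+x^2)$. Cancelling $1+x$, and comparing supports again, we obtain
$$(1+x)^2\sim2+2x^2\sim1+3x^2\sim3+x^2.$$

If $1+x^2\preceq2x$, then $(1+x)^2\sim3+x^2\preceq2+2x$, so $1+x\preceq2$. This gives $h=0$, which the proof of Theorem 1 excluded.

Hence $2x\preceq1+x^2$. Then $2x+2x^2\preceq1+3x^2\sim(1+x)^2$, so $2x\preceq1+x$. The reverse inequality always holds. Lemma 9 therefore applies to $\preceq$ itself. Since the chosen rows are exactly the $\preceq$-least ones, $\circ$ is equivalent to $\circ^\sqsubseteq$. ∎

The four known operators can now be told apart by simple conditions. The one new condition is *Erasure*: if the new information settles an atom, the agent may forget its prior opinion about that atom.

- $(\mathrm R_{\mathtt E})$ If $\mu\models a$ or $\mu\models\neg a$ for an atom $a$, then $(\varphi\vee f_{\{a\}}(\varphi))\circ\mu\equiv\varphi\circ\mu$.

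**Corollary 2.** *Let $\circ$ satisfy the core postulates and $\mathrm R_{\mathtt O}$. Then:*

*(i) $\circ$ satisfies $\mathrm R_2$ iff it is the Dalal operator;*

*(ii) $\circ$ satisfies $\mathrm R_5$–$\mathrm R_6$ iff it is the Dalal or the distance min-max operator;*

*(iii) $\circ$ satisfies $\mathrm R_{\mathtt E}$ iff it is the Forbus or the surprise min-max operator.*

*Proof.* The "if" directions follow from the definitions. For (iii), note that flipping a settled atom in $v$ leaves every $s(v,w)$ unchanged. For the converses we go through the list in Theorem 2.

(i) Example 2 excludes every $\circ^\sqsubseteq$, and Example 1 excludes the Forbus and remote operators.

(ii) By the proof of Corollary 1, a refinement of the Forbus operator must refine the Dalal operator. Example 1 then excludes the Forbus and remote operators. For $\circ^\sqsubseteq$, the rows $(0,2,4)$ and $(2,4,0)$ must tie. So the greater of $(0,2),(4,0)$ is equivalent to the greater of $(2,0),(2,2)$. By admissibility, $(4,0)$ must be equivalent to $(2,2)$. Hence $\sqsubseteq$ compares pairs by $s+m$.

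(iii) In Example 1, $\mu$ settles $c$. By Erasure, the priors $\{a,bc\}$ and $\{a,b\}$ give the same result, which by Neutrality is all of $[\mu]$. This excludes the Dalal and remote operators. For $\circ^\sqsubseteq$, the tie forces $(2,1)$ to be equivalent to $(2,0)$. Hence $\sqsubseteq$ compares pairs by $s$ alone. ∎

In the standard framework the hypotheses shorten. Postulate $\mathrm R_2$ implies Inertia, and $\mathrm R_5$–$\mathrm R_6$ imply Context. Under the premise of Pareto, $\mathrm R_{\mathtt{C1}}$ gives $w\in[\varphi\circ\mu_{w,w'}]$, and $\mathrm R_6$ then gives $w\in[\varphi\circ\mu]$. Thus the Dalal operator is the only operator satisfying $\mathrm R_1$–$\mathrm R_6$, $\mathrm R_{\mathtt N}$, $\mathrm R_{\mathtt F}$, $\mathrm R_{\mathtt S}$, $\mathrm R_{\mathtt{C1}}$ and $\mathrm R_{\mathtt O}$.

**Example 3.** Take the first example of Haret (2021), where $[\varphi]=\{\emptyset,abcd\}$ and $[\mu]=\{\emptyset,abcd,abe\}$. Both min-max operators return $\{abe\}$. His postulate $\mathrm R_{\mathtt{BOW}}$ first finds the farthest model of $\mu$ for each $v\in[\varphi]$, and then minimizes over $v$. Here the farthest models are $abcd$ and $\emptyset$, both at distance $4$, so the postulate prescribes $\{\emptyset,abcd\}$. As both levels are zero, $\mathrm R_{\mathtt{BOWS}}$ prescribes the same. The two operators therefore violate the postulates meant to characterize them in Theorems 2 and 3 of the arXiv version. Corollary 2(ii) and (iii) supply replacements, once we require that the operator not refine the Forbus operator.

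## 7 Conclusion

We started from postulates shared by four Hamming-based operators and determined, up to ties, every operator that satisfies them. Hamming distance, relative surprise and the admissible ways of aggregating surprise all come out of the postulates. Reasoning by exclusive cases leaves room for exponential means, among them Bayesian estimators. Reasoning by overlapping cases leaves three best-case operators and the worst-case operators $\circ^\sqsubseteq$.

Three questions remain. Without Overlap, we have not listed the permitted ways of breaking ties. We have not shown that the core postulates are independent, and in particular do not know whether Pareto follows from the others. Finally, the proofs use an unlimited supply of fresh atoms, so they do not classify operators defined over a single finite alphabet.
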